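# The Memory of Least Favorable Distributions in Minimax Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kiefer–Weiss problem is studied for processes whose Markovian representation has at most $M$ states. Two simple hypotheses on a finite sample space are tested, and $N$ denotes the sample size that the Chernoff bound prescribes for the targeted error probabilities. First, tests are constructed that save $N^{\kappa(\mu)-o(1)}$ samples on average under every process with $M=N^\mu$ states, where $\mu<1$. Second, it is shown that no test achieves a larger exponent if the log-likelihood ratio is arithmetic. The function $\kappa$ is piecewise linear, with corners at $(1/4,1/2)$, $(1/3,1/3)$ and $(9/14,2/7)$. It tends to $1/6$ as $\mu\uparrow1$ and drops to zero at $\mu=1$. In particular, a least favorable distribution needs almost as many states as the test takes samples. The main tool is a bound on the effect of deleting random loops from a trajectory.

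## 1 Introduction

A sequential test can be slow when the data follow neither hypothesis. Kiefer and Weiss [1] therefore proposed to minimize the largest expected run length over a family of distributions. Fauß, Zoubir and Poor [2] developed a minimax theory in which this family consists of processes with a time-homogeneous Markovian representation. Their least favorable distributions have memory even if both hypotheses are memoryless. The relevant state contains the current likelihood ratios, and no bound is placed on the number of its values.

This paper asks how much of that memory is needed. *If the sufficient statistic of the process takes at most $M$ values, how long can the process delay the best test?* The contributions are as follows.

- Two-stage tests are constructed whose saving is guaranteed under all processes with $M$ states. The tests know only $M$, not the transition structure.
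- For arithmetic log-likelihood ratios, which include the symmetric coin-tossing problem, matching least favorable mixtures are constructed. The minimax saving has five regimes. In the three intermediate ones it is determined up to logarithmic factors.
- For every pair of hypotheses, the saving is shown to collapse near $M=N$. It exceeds $N^{1/6}$ for $M\le N/(\log N)^c$ and is $O(\log N)$ for $M\ge N$.

Earlier work on the Kiefer–Weiss problem falls into two groups. The first treats independent and identically distributed observations, which corresponds to $M=1$. Its basic tool is Lorden's 2-SPRT [3]. Huffman [4] showed that, in one-parameter exponential families, such a test is minimax to within $o(\sqrt N)$; see also [5]. The second group admits all processes, which corresponds to $M=\infty$. This problem appears as an example in [2], was studied in [6] and was solved in [7]. The prologue of [6] describes informally how an adversary who uses simple patterns gives himself away. No quantitative result between the two extremes appears to be available.

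Adaptive adversaries with unlimited memory are also considered in [8, 9], at the level of error exponents. Memory constraints are considered in [10, 11], but there they are imposed on the test.

The paper is organized as follows. The problem is stated in Section 2, and the tests are introduced in Section 3. Section 4 establishes the limitations of finite-state processes, and Section 5 gives the least favorable distributions. The main result is stated in Section 6 and discussed in Section 7. All proofs are in the appendices.

## 2 Notation and Problem Formulation

### 2.1 Underlying stochastic process

Let $\Omega$ be a finite sample space. A *source* consists of a finite set of states, an initial state $\Theta_0$, an update function $\xi$, and a distribution $Q_\theta$ on $\Omega$ for each state $\theta$. Given the past, $X_{t+1}$ has distribution $Q_{\Theta_t}$, and
$$\Theta_{t+1}=\xi(\Theta_t,X_{t+1}).$$
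These are the processes of [2, Section 2.2] with a finite-valued sufficient statistic. The set of sources with at most $M$ states is denoted by $\mathbb M_M$. For example, a Markov chain of order $m$ with a given initial context has $|\Omega|^m$ states.

### 2.2 Hypotheses

Under $\mathcal H_k$, $k=1,2$, the observations are i.i.d. with distribution $p_k$. The distributions $p_1\ne p_2$ are strictly positive. Fix $\eta\in(0,1)$ and let
$$q\propto p_1^{1-\eta}p_2^{\eta},\qquad I_k=D_{\rm KL}(q\|p_k),\qquad \ell=\log\frac{p_2}{p_1}-(I_1-I_2),\qquad S_t=\sum_{i\le t}\ell(X_i).$$
The symbols $q$ and $p_k$ are also used for the product measures. Under $q$, the walk $S$ is centered and non-degenerate. For a word $x^t=(x_1,\dots,x_t)$,
$$\frac{q(x^t)}{p_1(x^t)}=e^{tI_1+\eta S_t},\qquad \frac{q(x^t)}{p_2(x^t)}=e^{tI_2-(1-\eta)S_t}.\tag{2.1}$$
The problem is called *arithmetic* if all values of $\ell$ are integer multiples of one number. For a binary sample space, this means that $q$ is rational.

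### 2.3 Performance metrics and problem formulation

A test $\pi$, possibly randomized and with stopping time $\tau$, is *feasible* if it rejects $\mathcal H_k$ with probability at most $e^{-NI_k}$ under $p_k$, for $k=1,2$. Every pair of targeted error probabilities is of this form for some $\eta$ and $N>0$. Here $\eta$ is fixed and $N\to\infty$. The quantities of interest are
$$\gamma_M=\inf_{\pi\text{ feasible}}\ \sup_{\mathbb Q\in\mathbb M_M}\mathbb E_{\pi,\mathbb Q}[\tau],\qquad \Delta_M=N-\gamma_M .$$
The value with the supremum taken over all processes is denoted by $\gamma_\infty$. By (2.1), deciding according to the sign of $S_{\lceil N\rceil}$ is feasible. Hence $\gamma_M\le\gamma_\infty\le N+1$.

### 2.4 Notation

Throughout, $n$ is a large integer, $n^{1/6}\le R\le n^{1/2}$, and
$$K=\lceil\log^2n\rceil,\qquad \rho=\lceil KR^2\rceil .$$
The notation $a\lesssim b$ means $a\le K^cb$ for a constant $c$. Constants depend only on $p_1,p_2,\eta$ and, where it appears, $\varepsilon$.

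The first coordinate of a point of $\mathbb Z\times\mathbb R$ is called its *time*. For integers $i$ and $j$, the set $[i\rho,(i+1)\rho)\times\mathbb R$ is called a *slab*, and $[i\rho,(i+1)\rho)\times[jR,(j+1)R)$ is called a *cell*.

Two standard bounds are used repeatedly. By the Berry–Esseen theorem, every interval $J$ of length $h\ge1$ satisfies
$$q(S_t\in J)\le Ch/\sqrt t.\tag{2.2}$$
If $Y_i\in[0,1]$ are adapted and their conditional means sum to at most $a$, then
$$\Pr\Big(\sum Y_i\ge y\Big)\le e^{2a-y}.\tag{2.3}$$

## 3 Two-Stage Tests

A test may stop early if $|S|$ is large. It may also stop early if the data lie in a set that is very unlikely under $q$.

**Lemma 1.** *There is a constant $c_0>0$ with the following property. Let $n=\lfloor N-c_0R\rfloor$, and let $B\subset\Omega^n$ satisfy $q(B)\le e^{-R}$. Then there is a feasible test such that, for every process $\mathbb Q$,*
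$$\mathbb E_{\mathbb Q}[\tau]\le N+O(1)-c_0R\;\mathbb Q\big(X^n\in B\text{ or }|S_n|>R\big).$$

To delay such a test, a source must return the walk to the origin at time $n$ while imitating $q$. The next definition lists the properties that the imitation will be required to have.

Let $\mathcal V$ be the set of points $(k,\sum_xn_x\ell(x))$ with integers $k,n_x\in[-n,n]$, so that $|\mathcal V|=n^{O(1)}$. A *cube* is the law $\chi$ of $z_0+\sum_{i=1}^j\epsilon_iz_i$, where $j\le K^8$, $z_i\in\mathcal V$, and the $\epsilon_i$ are independent fair bits. A slab is *light* for $\chi$ if its mass is at most $1/(KR)$. A word *hits* the point $(k,a)$ if $k$ is between zero and the length of the word and $|S_k-a|\le R$.

**Definition 1.** A word of length at most $n$ is *typical* if each of its contiguous subwords, with partial sums restarted at zero, has the following properties.

- **(T1)** Any $k$ disjoint intervals $(s_i,t_i]$ satisfy $\sum_i(S_{t_i}-S_{s_i})^2/(t_i-s_i)\le K(R+k)$.
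- **(T2)** For all integers $1\le w\le\lambda\le n$, all $d\in\mathbb R$ and all $h\ge1$,
$$\#\{t:|S_{t+\lambda}-S_t-d|\le h\}\le K\big(nh/\sqrt w+wR\big).$$
- **(T3)** For every cube $\chi$, the points that are hit and lie in light slabs have total mass at most $1/8$.

**Lemma 2.** *Under $q$, the word $X^n$ is typical with probability at least $1-e^{-2R}$.*

Lemmas 1 and 2 are proven in Appendix A.

## 4 Properties of Finite-State Sources

A *loop* of a trajectory is an interval $(s,t]$ with $s<t$ and $\Theta_s=\Theta_t$. Its *value* is $(t-s,\,S_t-S_s)$, and it *covers* the times $s,\dots,t$.

Given a set $A$ of values, the *greedy selection* repeatedly takes the loop with value in $A$ that ends first, among those that start no earlier than the end of the previously selected loop. Ties are broken in favor of the shorter loop. If a trajectory contains $r$ disjoint loops with values in $A$ by time $L$, the greedy selection finds $r$ such loops by time $L$.

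**Lemma 3 (loop deletion).** *Run any source, and apply the greedy selection until $r$ loops have been found or time $L$ is reached. Delete the letters of each selected loop independently with probability $p$. Then the probability of any event that depends on finitely many letters changes by at most $4p\sqrt r$.*

Thus, of order $\sqrt r$ out of $r$ loops can be deleted almost unnoticed. A source that reliably hits one target must therefore hit many shifted targets, and typicality limits how many of these there can be. The next theorem makes this precise. Its proof uses an entropy increment argument, a device familiar from additive combinatorics and from random walks on groups [12].

**Theorem 1.** *Suppose that, with probability at least $1-1/K$, a source produces a typical word $X^n$ with $|S_n|\le R$. Let $L=\lfloor n/K^9\rfloor$. Then there are a state $\theta$ and finite symmetric sets $G\subset G^+\subset[-n,n]\times\mathbb R$, with $0\in G$, such that:*

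1. *Every sum of at most $5K$ elements of $G$ lies in $G^+$.*
2. *Every $(\lambda,d)\in G^+$ satisfies $|d|\lesssim R+\sqrt{R|\lambda|}$.*
3. *The set $G^+$ meets $\lesssim R$ cells.*
4. *Started in $\theta$, the source produces a typical word $X^L$ with probability $1-o(1)$.*
5. *Let $A$ be a set of values and $J\ge1$ an integer. Suppose that no sum of between $J$ and $4J$ elements of $A$, with repetitions allowed, lies in $G$. Alternatively, suppose that $J=1$ and $A\cap G=\emptyset$. Then, with probability at least $1-K^{-2}$, the first $L$ steps from $\theta$ contain fewer than $K^{16}J^2$ disjoint loops with values in $A$.*

These restrictions on loops lead to a lower bound on the number of states. Define
$$F_n(R)=\begin{cases}n^{3/2}R^{-3},& n^{1/6}\le R\le n^{2/7},\\ n^{5/2}R^{-13/2},& n^{2/7}\le R\le n^{1/3},\\ n^{1/2}R^{-1/2},& n^{1/3}\le R\le n^{1/2}.\end{cases}$$

**Theorem 2.** *Let $\varepsilon>0$ and $R\le n^{1/2-\varepsilon}$. There are a constant $c$ and a set $B\subset\Omega^n$ with $q(B)\le e^{-R}$ such that every source $\mathbb Q$ with at most $F_n(R)/K^c$ states satisfies*
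$$\mathbb Q\big(X^n\in B\text{ or }|S_n|>R\big)\ge\frac1{2K}.$$

Lemma 3 and Theorems 1 and 2 are proven in Appendices B, C and D, respectively.

## 5 Least Favorable Distributions

Since the test does not know the source, any mixture of sources yields a lower bound on $\gamma_M$. The following change-of-measure bound is in the spirit of Hoeffding [13].

**Lemma 4.** *Let $R'\ge\log N$ and $n\le N-3R'/\min_kI_k$. Let $\mathbb P$ be a distribution on $\Omega^n$ within total variation distance $O(1/n)$ of a mixture of sources in $\mathbb M_M$. Suppose that, with $\mathbb P$-probability $1-O(1/n)$,*
$$|S_n|\le R'\qquad\text{and}\qquad\log\frac{\mathbb P(X^n)}{q(X^n)}\le R'.\tag{5.1}$$
*Then $\gamma_M\ge n-O(1)$.*

**Theorem 3.** *In the arithmetic case, there is a distribution $\mathbb P$ on $\Omega^n$ that satisfies (5.1) with probability $1-O(1/n)$ for some $R'\lesssim R$. It is within total variation distance $O(1/n)$ of a mixture of sources with $\lesssim F_n(R)$ states.*

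Both statements are proven in Appendix E.

## 6 The Minimax Run Length

Define
$$\kappa(\mu)=\begin{cases}1/2,&0\le\mu\le1/4,\\ 1-2\mu,&1/4\le\mu\le1/3,\\ (5-2\mu)/13,&1/3\le\mu\le9/14,\\ 1/2-\mu/3,&9/14\le\mu<1,\\ 0,&\mu\ge1.\end{cases}$$

**Theorem 4.** *Write $M=N^\mu$. For every $\varepsilon>0$ there is a constant $c$ such that the following holds for large $N$.*

1. *If $N^{1/4+\varepsilon}\le M\le N/(\log N)^c$, then $\Delta_M\ge N^{\kappa(\mu)}(\log N)^{-c}$.*
2. *In the arithmetic case, $\Delta_M\le N^{\kappa(\mu)}(\log N)^{c}$ for the same values of $M$.*
3. *If $M\le N^{1/4}$, then $\Delta_M=N^{1/2+o(1)}$. If $M\ge N$, then $|\Delta_M|=O(\log N)$.*

*In particular, in the arithmetic case,*
$$\gamma_\infty-\gamma_M=N^{\kappa(\mu)+o(1)}\qquad\text{for every fixed }\mu\in[0,1).$$

**Corollary 1.** *For all $p_1,p_2$ and $\eta$, there is a constant $c$ such that, for large $N$,*
$$\gamma_\infty-\gamma_M\ge N^{1/6}\ \text{ if }M\le N/(\log N)^c,\qquad \gamma_\infty-\gamma_M=O(\log N)\ \text{ if }M\ge N.$$

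The proofs are given in Appendix F. By Corollary 1, no source with at most $N/(\log N)^c$ states is least favorable for the unrestricted problem, and neither is any mixture of such sources.

As an example, consider a coin with success probability $1/3$ or $2/3$, with both error probabilities bounded by $\alpha$. Then $q$ is the fair coin, $\ell=\pm\log2$, and $N=2\log(1/\alpha)/\log(9/8)$. Against $N^{1/4}$ states the best test saves $N^{1/2+o(1)}$ tosses, as it does against i.i.d. tosses. Against $N^{1/2}$ states it saves $N^{4/13+o(1)}$.

## 7 Discussion

### 7.1 Counters, clocks and random targets

The construction behind Theorem 3 explains the exponents. To hold the saving down to $R$, a source must reach $|S|\approx R$ near time $N$ while spending only about $R$ nats of divergence from $q$. Confining the walk to a strip of width $W$ costs about $W^{-2}$ nats per step.

*Counter.* The narrowest affordable strip has width $W=\sqrt{N/R}$ and requires $W$ states. This suffices as long as $W\le R$, that is, $R\ge N^{1/3}$.

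*Counter and clock.* For smaller $R$, the strip must shrink to width $R$ near time $N$, which is affordable for only $R^3$ steps. A chain of $m$ geometric stages measures time $N$ to within $N/\sqrt m$; compare the extremal property of the Erlang distribution [14]. Hence $N^2/R^6$ stages are used, each with $W$ states.

*Random targets.* For $R<N^{2/7}$, the walk moves by only $R^3/\sqrt N<W$ during one stage. Its positions at the ends of the stages can be drawn in advance and built into the source. The test cannot detect this, and $R^3/\sqrt N$ states per stage suffice.

*Deterministic words.* With $N$ states, the entire word can be built into the source, and time is known exactly. This causes the jump of $\kappa$ at $\mu=1$.

Theorem 2 shows that no other mechanism, including periodicity, improves on these exponents.

### 7.2 Scope

The guarantees for the tests hold for all strictly positive $p_1\ne p_2$. Their optimality for $1/4<\mu<1$ is proven only in the arithmetic case, where a counter can store $S$ exactly. In other cases the exponent may depend on Diophantine properties of $\ell$, and this is left open. The least favorable objects of Section 5 are mixtures, so the case of a single source that is known to the test is also left open. The logarithmic factors have not been optimized, and the tests are not claimed to be computationally efficient.

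## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Stop at time $n$ if $X^n\in B$ or $|S_n|>R$. Otherwise stop at $N'=\lceil N+\log2/\min_kI_k\rceil$. Decide for $\mathcal H_2$ if and only if $S_\tau\ge0$. The bound on the run length is immediate.

Let $\eta'=\min(\eta,1-\eta)$. By (2.1), the $k$th error probability is at most
$$e^{-nI_k}\big(e^{-R}+e^{-\eta'R}\big)+e^{-N'I_k}.$$
For $c_0=\eta'/(2\max_kI_k)$ and large $N$, this is at most $e^{-NI_k}$. ∎

**Lemma 2.** There are at most $n^2$ subwords. It therefore suffices to show that each property fails for a given subword with probability at most $e^{-cKR}$.

For (T1), Hoeffding's inequality gives $\mathbb E\exp\big(c(S_t-S_s)^2/(t-s)\big)\le2$ for a small constant $c$. A fixed family of $k$ intervals thus violates (T1) with probability at most $2^ke^{-cK(R+k)}$. There are at most $(n+1)^{2k}$ such families.

For (T2), enlarge $[d-h,d+h]$ to an interval with integer endpoints and length at most $4h$. Only polynomially many such intervals are relevant. Fix a residue class of $t$ modulo $w$. Given the letters up to time $t+\lambda-w$, the increment $S_{t+\lambda}-S_t$ lies in the interval with probability $O(h/\sqrt w)$, by (2.2). By (2.3), the class contributes more than $K(nh/w^{3/2}+R)$ with probability at most $e^{-KR}$. Summing over the $w$ classes gives the bound in (T2).

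For (T3), fix a cube. For each light slab $i\ge1$, let $Y_i\in[0,1]$ be $KR$ times the mass that is hit in it. Given the letters up to time $(i-1)\rho$, the mean of $Y_i$ is $O(\sqrt KR)$ times the mass of the slab, by (2.2). Apply (2.3) to even and odd $i$ separately. Each sum is below $KR/20$, except with probability $e^{-cKR}$. Slab $0$ contributes mass at most $1/(KR)$. Finally, there are only $\exp(O(K^8\log n))=e^{o(R)}$ cubes. ∎

## Appendix B: Proof of Lemma 3

Assume that $p\sqrt r\le1/4$, since the claim is trivial otherwise. For a finite word $y$, let $v(y)$ be the probability of the event when $y$ is followed by the output of the source from the state reached after $y$.

Let $(s_i,t_i]$, $i\le r$, be the selected loops. Put $t_0=0$, and put $s_i=t_i=L$ if there is no $i$th loop. The $t_i$ are stopping times. Let $y_i$ be the word $X^{t_i}$ after the first $i$ deletion decisions, and let $V_i=v(y_i)$. Deleting a loop does not change the state that is reached. Hence $V_0$ is the probability of the event before deletion, and $\mathbb EV_r$ is its probability after deletion.

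Given the history up to the $(i-1)$th decision, the process
$$U_t=v(y_{i-1}X_{t_{i-1}+1}\cdots X_t)-V_{i-1},\qquad t\ge t_{i-1},$$
is a martingale that starts at zero. The increment $V_i-V_{i-1}$ equals $U_{t_i}$ if the loop is kept and $U_{s_i}$ if it is deleted. Put $b_i=\mathbb EU_{t_i}^2$. Doob's maximal inequality gives $\mathbb EU_{s_i}^2\le4b_i$. The conditional mean of $V_i-V_{i-1}$ is $p$ times that of $U_{s_i}$, so its $L^1$ norm is at most $2p\sqrt{b_i}$.

With $b=\sum b_i$, it follows that
$$1\ge\mathbb EV_r^2-V_0^2\ge\sum_i\big((1-p)b_i-4p\sqrt{b_i}\big)\ge\tfrac34b-\sqrt b .$$
Thus $\sqrt b\le2$, and $|\mathbb EV_r-V_0|\le2p\sqrt{rb}\le4p\sqrt r$. ∎

## Appendix C: Proof of Theorem 1

For $0\le k\le n$, let $f(\theta;k,a)$ be the probability, starting in $\theta$, that $X^k$ is not typical or $|S_k-a|>R$. Let $f(\theta;\chi)$ be its average under a cube $\chi$. With $H$ denoting entropy, define
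$$\Phi(\theta,\chi)=H(\chi)-Kf(\theta;\chi).$$
Let $\|z\|$ be the total variation distance between $\chi$ and its translate $\chi_z$. This function of $z$ is symmetric and subadditive.

**Successors.** Suppose that all atoms of $\chi$ have times in $[L,n]$. Run the source from $\theta$ for $L$ steps and delete loops as in Lemma 3. Let $Z=(\lambda,d)$ be the sum of the deleted values. Put $\theta'=\Theta_L$, and let $\chi'$ be the translate of $\frac12(\chi+\chi_Z)$ by $-(L,S_L)$. Any pair $(\theta',\chi')$ that can arise in this way, for any choice of $A$, $r$ and $p$, is called a *successor* of $(\theta,\chi)$.

Fix an atom $(k,a)$. Suppose that the first $k$ letters of the shortened sequence form a typical word whose sum is within $R$ of $a$. Then the $k-L+\lambda$ letters that follow time $L$ in the original sequence form a typical word whose sum is within $R$ of $a-S_L+d$. Lemma 3 therefore gives
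$$\mathbb Ef(\theta';k-L+\lambda,\,a-S_L+d)\le f(\theta;k,a)+4p\sqrt r.$$
Without deletion, the same holds with no error term. Moreover, $H(\chi')-H(\chi)$ is the Jensen–Shannon divergence of $\chi$ and $\chi_Z$, to which Pinsker's inequality applies. Hence
$$\mathbb Ef(\theta';\chi')\le f(\theta;\chi)+2p\sqrt r,\qquad H(\chi')-H(\chi)\ge\tfrac12\|Z\|^2.\tag{C.1}$$

**Choice of $\theta$ and $\chi$.** Start from $\Theta_0$ and the point mass at $(n,0)$, for which $\Phi\ge-1$. Move to a successor as long as this can increase $\Phi$ by more than $K^{-7}$.

After $j\le K^8$ moves, $\chi$ is a cube supported on $\mathcal V$ with times in $[n-jL,n]$. In particular, $\Phi\le H(\chi)=O(\log n)$. The procedure thus ends after $o(K^8)$ moves, in a pair $(\theta,\chi)$ with $f(\theta;\chi)=O(\log n/K)=o(1)$. For this pair, define
$$G=\{z:\|z\|\le K^{-2}\},\qquad G^+=\{z:\|z\|\le1/2\}.$$
Part 1 follows from subadditivity. Part 4 holds because all atoms have time at least $L$.

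**Part 2.** The atoms with $f(\theta;k,a)<1/2$ have mass $1-o(1)$. Hence every $(\lambda,d)\in G^+$ is a difference of two of them. With positive probability, one typical word hits both. The bound now follows from (T1) for a single interval.

**Part 3.** Starting in $\theta$, the longest typical prefix of $X^n$ hits mass $1-o(1)$ on average. Fix a typical word that hits mass $1-o(1)$. By (T3), it hits mass at least $4/5$ in slabs that are not light. There are at most $KR$ of these slabs.

Let $o_i$ be the oscillation of $S$ in the $i$th of them. By (T1), $\sum o_i^2\lesssim R^3$, so that $\sum o_i\lesssim R^2$. The points hit in these slabs therefore lie in a union $U$ of $u\le\sum(o_i/R+4)\lesssim R$ cells, and $\chi(U)\ge4/5$.

Pick one point $z\in G^+$ from each cell that meets $G^+$. Each picked point satisfies $\chi\{y:y+z\in U\}\ge3/10$. For fixed $y$, at most $4u$ picked points satisfy $y+z\in U$. Hence at most $40u/3$ points were picked.

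**Part 5.** Take $r=K^{16}J^2$ and $p=J/r$, so that $p\sqrt r=K^{-8}$. No successor increases $\Phi$ by more than $K^{-7}$, so (C.1) gives $\mathbb E\|Z\|^2\le6K^{-7}$. Thus $\Pr(Z\notin G)\le6K^{-3}$.

If $r$ loops are found, the number of deleted loops is binomial with integer mean $J$, and hence has median $J$. It lies in $[J,4J]$ with probability at least $1/4$. For $J=1$, it equals one with probability at least $1/4$. Under the respective assumption, these events imply $Z\notin G$. Therefore $r$ loops are found with probability at most $24K^{-3}\le K^{-2}$. ∎

## Appendix D: Proof of Theorem 2

### D.1 The case $R\le n^{1/3}$

Let $B$ be the set of words that are not typical. It suffices to show that a source with $M$ states that satisfies the assumption of Theorem 1 has
$$M\gtrsim\min\{n^{3/2}R^{-3},\,n^{5/2}R^{-13/2}\}=F_n(R).\tag{D.1}$$

**Step 1: Scales.** Let $\lambda\ge1$ be a power of two. A loop has *scale* $\lambda$ if its length is in $[\lambda,2\lambda)$. Let $T(\lambda)$ be the least power of two $T\ge\lambda$ such that no point of $G$ has its time in $[T,8T)$. Let $\lambda_*$ be the least scale with
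$$T(\lambda_*)^2\ge\lambda_*nK^{-43},$$
and put $T=T(\lambda_*)$. Note that $\lambda_*\le n$ and $T\le2n$.

For each scale $\lambda\in[\lambda_*,T)$, choose $z_\lambda\in G$ with time in $[\lambda,8\lambda)$. Suppose that $T>\lambda_*$, and subtract these times greedily, starting from the largest scale. This shows that every $u\in[0,KT]$ can be written as
$$u=\operatorname{time}\Big(\sum_\lambda a_\lambda z_\lambda\Big)+u',\qquad0\le u'<8\lambda_*,\tag{D.2}$$
with non-negative integers $a_{T/2}\le2K$ and $a_\lambda\le16$ for $\lambda<T/2$. If $T=\lambda_*$, then (D.2) holds for $u\le T$ with an empty sum.

Suppose that $G$ contains $r$ points whose times are pairwise at least $T$ apart. By (D.2) and Part 1 of Theorem 1, the times of $G^+$ come within $8\lambda_*$ of every point of $r$ disjoint intervals of length $T$. By Part 3, these times lie in $\lesssim R$ intervals of length $\rho$. Hence
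$$rT\lesssim R(R^2+\lambda_*).\tag{D.3}$$

**Step 2: A common slope.** In this step, assume that $\lambda_*\le\rho$. Then $T\gtrsim\sqrt{n\lambda_*}$ implies $T>\lambda_*$. Define $\operatorname{err}(\lambda,d)=d-m\lambda$, where $m$ is chosen so that $\operatorname{err}(z_{T/2})=0$. By Part 2, $|m|\lesssim R/T+\sqrt{R/T}$. In particular, $|m|\le1$.

Let $E$ be the maximum of $|\operatorname{err}|$ over the points of $G$ with time in $[0,8T]$, and let $z$ attain it. By (D.2),
$$\lfloor K/8\rfloor z=\sum_\lambda a_\lambda z_\lambda+z',$$
where $z'\in G^+$ has its time in $[0,8\lambda_*)$. Thus $\lfloor K/8\rfloor E\le16E\log_2T+|\operatorname{err}(z')|$. Since $\log T=o(K)$, Part 2 gives
$$E\lesssim R+\sqrt{R\lambda_*}.$$

**Step 3: Choice of a trajectory.** Apply Part 5 to the following sets $A$.

- (i) The complement of $G$, with $J=1$.
- (ii) For each scale $\lambda\le T$, the values of scale $\lambda$, with $J=T(\lambda)/\lambda$.
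- (iii) If $\lambda_*\le\rho$: for each scale $\lambda\le T$ and each power of two $h\in[1/n,E]$, the values of scale $\lambda$ with $\operatorname{err}\ge h$, and separately those with $\operatorname{err}\le-h$. Here $J=\min\{T/\lambda,\lfloor E/h\rfloor+1\}$.

In (ii), the sums in question have times in $[T(\lambda),8T(\lambda))$. In (iii), either they have times in $[T,8T)$, or they have times below $8T$ and $|\operatorname{err}|>E$. So none of them lies in $G$. There are $O(K)$ sets in total. Hence there is a typical trajectory of length $L$ for which all the resulting bounds hold. Fix one.

By (i), there is an interval $I$ of $n'=\lfloor L/K^{16}\rfloor\sim nK^{-25}$ steps in which *every* loop has its value in $G$.

Every loop of scale $\lambda$ overlaps a member of a maximal disjoint family of such loops. By (ii), the loops of scale $\lambda\le T$ therefore cover at most
$$6K^{16}T(\lambda)^2/\lambda\tag{D.4}$$
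times. Let $I'$ be the set of times in $I$ that are not covered by a loop shorter than $\lambda_*$. By (D.4) and the minimality of $\lambda_*$, it holds that $|I\setminus I'|=o(n')$.

If $\lambda_*\le\rho$, then (iii) bounds the number of disjoint loops in each class by $4K^{16}E^2/h^2$. Consequently, every disjoint family of loops in $I$ with lengths at most $T$ satisfies
$$\sum\operatorname{err}^2\lesssim R^2+R\lambda_*.\tag{D.5}$$

**Step 4: The case $\lambda_*>\rho$.** With $r=1$, (D.3) gives $T\lesssim R\lambda_*$. Since $T^2\gtrsim n\lambda_*$, it follows that $\lambda_*\gtrsim n/R^2$.

If $M>|I'|/2$, then $M\gtrsim n$ and (D.1) holds. Otherwise, by the Cauchy–Schwarz inequality, $\gtrsim n^2/M$ loops have both endpoints in $I'$. By Part 3, one cell contains the values of $\gtrsim n^2/(MR)$ of them. These loops have distinct starting points, since two times in $I'$ with the same state are more than $\rho$ apart. Let $(\lambda,d)$ be the value of a shortest one, so that $\lambda\ge\lambda_*$.

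Call a time $u$ *rough* if $|S_{u'}-S_u|>K^2R$ for some $u'\in(u,u+\rho)$. By (T1), at most $R$ such intervals $(u,u']$ can be disjoint. Hence at most $2\rho R$ times are rough.

If one of the above loops starts at $t$ and $t+\lambda$ is not rough, then $|S_{t+\lambda}-S_t-d|\le2K^2R$. Applying (T2) with $w=\min\{\lambda_*,\lfloor n/R^2\rfloor\}$ yields
$$\frac{n^2}{MR}\lesssim R^3+R^2\sqrt n+\frac nR\lesssim R^2\sqrt n.$$
The last step uses $R\ge n^{1/6}$. Thus $M\gtrsim n^{3/2}R^{-3}$, which proves (D.1) in this case. From now on, assume that $\lambda_*\le\rho$.

**Step 5: Most windows contain many states.** Put
$$\nu=K^{43}T^2/n,\qquad w=\big\lfloor\min\{\nu,\ n/(K^{27}R)\}\big\rfloor .$$
Then $1\le w\le T$. A *window* is an interval $[t,t+w]\subset I$. The claim is that all but $o(n')$ windows contain $\gtrsim\sqrt w$ distinct states.

First let $\lambda_*\ge\sqrt w$. In all but $o(n')$ windows, at least half of the first $\lceil\sqrt w\rceil$ times belong to $I'$. The states at these times are distinct, which proves the claim.

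Now let $\lambda_*<\sqrt w$. Decompose a window by jumping to its last visit of the current state, taking one step, and repeating. If the window contains $D$ states, this produces at most $D$ disjoint loops and at most $D$ single steps. Let $V_t$ be the sum of $\operatorname{err}^2$ over these loops. Then
$$|S_{t+w}-S_t-mw|\le CD+\sqrt{DV_t}.\tag{D.6}$$

Applying (D.5) to each residue class of $t$ modulo $w$ gives
$$\sum_tV_t\lesssim w(R^2+R\sqrt w)\lesssim n\sqrt w,$$
where $w\le n/R$ and $R\le n^{1/3}$ were used. Hence, for some constant $c_1$, all but $o(n')$ windows have $V_t\le K^{c_1}\sqrt w$.

If such a window has $1\le D\le K^{-c_1-54}\sqrt w$, the right-hand side of (D.6) is at most $h=2K^{-27}\sqrt w$, and $h\ge1$. By (T2), the number of these windows is $O(nK^{-26})=o(n')$. This proves the claim.

**Step 6: Counting states.** Partition $I$ into blocks of $T$ consecutive times. Call a pair consisting of a block and a state *short* if the state is visited in the block, and its first and last visits there are at most $\nu$ apart.

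Every visit that does not belong to a short pair is covered by a loop with length in $(\nu,T]$. By (D.4), these loops cover $O(K^{16}T^2/\nu)=o(n')$ times. Since $w\le\nu$, only $o(n')$ windows meet them. The visits of one short pair meet at most $3\nu$ windows. By Step 5, there are therefore $\gtrsim n\sqrt w/\nu$ short pairs.

Visits to one state in different blocks of equal parity are more than $T$ apart, and the values of the loops between them lie in $G$. By (D.3), each state belongs to $\lesssim R^3/T$ pairs. Hence
$$M\gtrsim\frac{n\sqrt w}{\nu}\cdot\frac T{R^3}\gtrsim\min\Big\{\frac{n^{3/2}}{R^3},\ \frac{n^{5/2}}{R^{7/2}\,T}\Big\}.$$
Since (D.3) also gives $T\lesssim R^3$, this proves (D.1).

### D.2 The case $n^{1/3}\le R\le n^{1/2-\varepsilon}$

In this range there are few enough sources for the test to examine each one. The multiscale argument below is related in spirit to the memory lower bounds for the coin problem [15].

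Let $M\le\sqrt{n/R}\,K^{-c}$, so that $M\le R$. Call a source *rounded* if its probabilities are multiples of $n^{-2}$. There are $e^{O(R\log n)}$ rounded sources with at most $M$ states. Rounding changes the law of $X^n$ by $O(1/n)$ in total variation.

For a rounded source, define
$$g_t(\theta)=\mathbb E_\theta\,e^{iS_{n-t}/(KR)},\qquad Z_t=e^{iS_t/(KR)}g_t(\Theta_t).$$
Then $Z_t$ is a function of $X^t$, and under the source it is a martingale bounded by one.

Put $u_0=w=\lfloor n/(K^2R)\rfloor$ and $u_{j+1}=\lceil u_jR^2/n\rceil$, until $u_r=1$. Since $R^2/n\le n^{-2\varepsilon}$, it holds that $r=O(1)$ and $u_{j+1}\le u_j/2$. Call a time $t\in[w,n]$ *coherent* if $|Z_t|\ge1/2$ and, for all $j\le r$,
$$|Z_t-Z_{t-u_j}|\le K\sqrt{u_j/n},\qquad|S_t-S_{t-u_j}|\le K\sqrt{u_j}.\tag{D.7}$$
Let $B$ consist of the words that are not typical, together with those that have more than $n/2$ coherent times for some rounded source.

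**The set $B$ is unlikely under $q$.** Fix a rounded source, a time $t$, and a state $\theta$ with $|g_t(\theta)|\ge1/2$. Let $Y_j=S_{t-u_{j+1}}-S_{t-u_j}$ for $j<r$. If $t$ is coherent and $\Theta_t=\theta$, then $|Y_j|\le2K\sqrt w\le KR$, and (D.7) gives
$$\big|e^{iY_j/(KR)}g_t(\theta)-g_{t-u_j}(\Theta_{t-u_j})\big|\le K\sqrt{u_j/n}+\sqrt{u_{j+1}}/R\le2K\sqrt{u_{j+1}}/R .$$
Given the letters up to time $t-u_j$, these conditions confine $Y_j$ to an interval of length $O(K^2\sqrt{u_{j+1}})$. By (2.2), this has probability $O(K^2\sqrt{u_{j+1}/u_j})$ under $q$.

Multiply over $j$ and sum over $\theta$. Given the letters up to time $t-w$, the time $t$ is coherent with probability at most $MK^{3r}/\sqrt w$. This is at most $1/10$ if $c$ is large.

By (2.3), applied to each residue class modulo $w$, more than $n/2$ times are coherent with probability at most $we^{-0.3n/w}\le ne^{-0.3K^2R}$. A union bound over the rounded sources and Lemma 2 give $q(B)\le e^{-R}$.

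**Every source is detected.** Suppose that a source violates the conclusion of the theorem. After rounding, it satisfies $\mathbb Q(X^n\in B\text{ or }|S_n|>R)\le1/K$. Then $\mathbb E|1-Z_n|\le3/K$. By Doob's inequality, $|Z_t|\ge1/2$ for all $t$ with probability $1-o(1)$.

Orthogonality of martingale increments gives $\sum_t\mathbb E|Z_t-Z_{t-u}|^2\le u$. So the first condition in (D.7) fails at $O(n/K^2)$ times on average. On a typical word, (T1) shows that the second condition fails at most $R$ times in each residue class modulo $u_j$. This amounts to $O(wR)=O(n/K^2)$ times in total.

With probability $1-o(1)$, more than $n/2$ times are therefore coherent, so that $X^n\in B$. This is a contradiction. ∎

## Appendix E: Proofs of Lemma 4 and Theorem 3

**Lemma 4.** On the event (5.1), it follows from (2.1) that $\mathbb P(x^n)\le e^{2R'+nI_k}p_k(x^n)$ for $k=1,2$. A test that stops rejects one of the hypotheses. Every feasible test therefore satisfies
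$$\mathbb P(\tau\le n)\le O(1/n)+\sum_ke^{2R'-(N-n)I_k}=O(1/n).$$
The same bound holds under the mixture. Hence some source in the mixture has $\mathbb E[\tau]\ge n-O(1)$. ∎

**Theorem 3.** Put $T=\min\{R^3,n\}$ and fix a letter $x_0$. Choose an integer $k\ge1$ such that $\nu=2k\,q(x_0)^{-k}$ is within a constant factor of $T^2/n$. This is possible with $k=O(\log n)$, since $T^2/n\ge1$.

*The process $\mathbb P$.* Divide time into frames of $2k$ letters. Letters at odd times are drawn from $q$. A frame ends with a *tick* if all its $k$ odd letters equal $x_0$. After $j$ ticks, the letter at an even time $t$ is drawn from $q_\beta\propto qe^{\beta\ell}$, where
$$\beta=\beta_t=-\operatorname{sgn}(S_{t-1})\sqrt{\frac R{T+|n-j\nu|}}.$$
Put $\beta_t=0$ at odd times. For $|\beta|\le1$, the mean of $\ell$ under $q_\beta$ has the sign of $\beta$ and is of order $|\beta|$.

The frames tick independently with probability $2k/\nu$. By the Azuma and Bernstein inequalities, the following hold up to time $n$ with probability $1-O(1/n)$.

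- The martingale part of $S$ changes by at most $K\sqrt{t-s}$ on every interval $(s,t]$.
- The number $j(t)$ of ticks up to time $t$ satisfies $|j(t)\nu-t|\le KT$.
- Every interval of length $K\nu$ contains a tick.

Work on this event. Then every non-zero $|\beta_t|$ is within a factor $K$ of $b_t=\sqrt{R/(T+n-t)}$.

*Confinement.* Suppose that $S_t>0$. Let $s$ be the last earlier time with $S_s\le0$, and put $v=t-s$. The drift at every even time in $[s+2,t]$ is negative, and $b$ is increasing. Hence
$$S_t\le O(1)+K\sqrt v-K^{-2}vb_s,\qquad vb_s\ge\min\{vb_t,\sqrt{Rv}\}/\sqrt2 .$$
Maximizing over $v$ and using symmetry gives $|S_t|\lesssim1/b_t$. In particular, $|S_n|\lesssim\sqrt{T/R}\le R$.

Now let $s$ be the time of the last tick up to $t$, or zero if there is none. Then $t-s\lesssim\nu\lesssim T$, so that $b_s\gtrsim b_t$. Consequently,
$$|S_t-S_s|\lesssim\min\{\sqrt\nu+\nu b_t,\ 1/b_t\}\lesssim\min\{\sqrt\nu,\sqrt{n/R}\}.\tag{E.1}$$

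*Likelihood ratio.* Since $\sum_xq_\beta(x)^2/q(x)\le e^{C\beta^2}$, the process
$$\frac{\mathbb P(X^t)}{q(X^t)}\exp\Big(-C\sum_{u\le t}\beta_u^2\Big)$$
is a supermartingale under $\mathbb P$. Moreover, $\sum_u\beta_u^2\lesssim\sum_ub_u^2\lesssim R$. Markov's inequality now gives (5.1) with $R'\lesssim R$.

*Decomposition into sources.* The process has a time-homogeneous representation with countably many states. The state consists of $j$, the position in the frame, the value of $S$, and one bit that records whether all odd letters of the frame so far equal $x_0$.

Let $j_{\max}=\lceil(n+KT)/\nu\rceil+1$. Let $\sigma_j$ be the value of $S$ at the $j$th tick, with $\sigma_0=0$, and condition on $\sigma=(\sigma_1,\dots,\sigma_{j_{\max}})$. The state at the $j$th tick is determined by $\sigma_j$. Hence, in a state $\theta$ with $j<j_{\max}$, the conditional probability of the next letter $x$ is proportional to
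$$\mathbb P(x\mid\theta)\;\mathbb P(S=\sigma_{j+1}\text{ at tick }j+1\mid\theta,x).$$
For fixed $\sigma$, this depends only on $\theta$ and $x$. The conditional process is therefore time-homogeneous with the same states, and $\mathbb P$ is exactly the mixture of these processes over $\sigma$.

For each $\sigma$, keep the states with $j<j_{\max}$ for which $|S-\sigma_j|$ obeys the bound (E.1). Merge all other states into one absorbing state. This changes the mixture law of $X^n$ by $O(1/n)$. Since $S$ takes values in a lattice, the number of remaining states is
$$\lesssim\frac n\nu\min\{\sqrt\nu,\sqrt{n/R}\}\lesssim F_n(R).\qquad∎$$

## Appendix F: Proofs of Theorem 4 and Corollary 1

For $1/4\le\mu<1$, direct substitution gives $F_N(N^{\kappa(\mu)})=N^\mu$. On a doubly logarithmic scale, $F_n$ is continuous with slope between $-13/2$ and $-1/2$. In all applications below, $n\sim N$.

For Part 1, take $R=N^{\kappa(\mu)}(\log N)^{-c'}$ and $n=\lfloor N-c_0R\rfloor$. If $c'$ is large, then $M$ is below the threshold in Theorem 2. If $c$ is large compared with $c'$, then $n^{1/6}\le R\le n^{1/2-\varepsilon}$. Lemma 1 and Theorem 2 give $\Delta_M\ge c_0R/(2K)-O(1)$.

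For Part 2, take $R=N^{\kappa(\mu)}(\log N)^{c'}$ and $n=\lfloor N-R(\log N)^{c'}\rfloor$, with $c'$ large. The sources in Theorem 3 then have at most $M$ states, and Lemma 4 applies.

For Part 3, note that $\Delta_M$ is non-increasing in $M$. Part 1 with $\varepsilon\downarrow0$ gives $\Delta_M\ge N^{1/2-o(1)}$ for $M\le N^{1/4}$. Lemma 4 with $\mathbb P=q$ and $R'=\sqrt N\log N$ gives the matching upper bound.

For $M\ge N$, let $\mathbb P$ be $q$ conditioned on a fixed vector of letter counts within $O(1)$ of $nq$. By Stirling's formula, this event has probability $n^{-O(1)}$, so that (5.1) holds with $R'=O(\log N)$. Every word of length $n\le M$ is the output of a deterministic source with $n$ states. Lemma 4 gives $\Delta_M\le O(\log N)$, while $\Delta_M\ge-1$ always holds.

In particular, $\gamma_\infty=N+O(\log N)$, which gives the last statement of the theorem and the second statement of the corollary. The first statement of the corollary follows from monotonicity and Part 1, applied with $M=\lfloor N/(\log N)^{c''}\rfloor$ and $c''>3c$. ∎
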